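# The Multiscale Single-Index Model with Intermittent Inputs: Online SGD Learns at Every Depth from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Single-Index Model (MSIM) is a depth-$K$ convolutional teacher with one filter of size $d$ per scale. On Gaussian inputs it resembles order-$K$ Tensor PCA, and known efficient methods use $d^{\Omega(K)}$ samples to fit $Kd$ parameters. We show that this cost of depth disappears when the local contrast of the input fluctuates across scales, as it does in natural images. The input stays white, and its law does not depend on the teacher.

For delocalized zero-sum filters and any fixed depth, joint online SGD on the MSE recovers the teacher to accuracy $\varepsilon$ from $O(d\log(1/\varepsilon))$ noiseless samples. This holds for every regular activation that is neither even nor odd up to a constant, whatever its information exponent. Even activations cost two more logarithms, and their layers are recovered one at a time from the output down, at explicit times. For GELU, a polynomially small fluctuation suffices, and depth of order $\log d$ costs $d^{1+\alpha}$ samples for any fixed $\alpha>0$. Statistical query lower bounds complete the classification: Gaussian inputs or odd activations require $d^{K/2-o(1)}$ samples, and at nearly linear sample size $K/2$ rounds of adaptivity are needed to reach the first layer.

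## 1 Introduction

Deep networks are thought to be sample-efficient because they learn features hierarchically, with progress in one layer making another layer easier. For shallow networks, feature learning is well understood through single-index models and their relatives [3]. For deep networks, one would like an example in which ordinary backpropagation finds the hierarchy unaided, from about as many samples as there are parameters.

The Multiscale Single-Index Model [13, 4] is a natural candidate. It coarse-grains an input of dimension $d^K$ through $K$ layers, each of which applies one shared filter to disjoint patches. For $K=2$, Dai and Bruna [6] prove that online SGD on the mean squared error (MSE) succeeds with $O(d\log^2d)$ samples, and they name $K>2$ as their main open problem. At general fixed depth, Bruna [4] obtains approximate recovery with $\widetilde O(d^{K-1})$ samples by SGD on a correlation loss, and with $\widetilde O(d^{\lceil K/2\rceil})$ samples by a spectral method. Both SGD results need information exponent one and a favorable initialization of constant probability. In these analyses the signal reaching a layer is proportional to the product of all the other overlaps, so no layer can be learned first.

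These works give the teacher a multiscale structure but feed it independent noise. We give the input a multiscale structure too. Even after whitening, natural images have regions of high and low contrast at every scale. This property is called *intermittency*, and it is commonly modelled by a multiplicative cascade [18, 19]. We prove that it changes the complexity of the MSIM as follows, at fixed depth and fixed accuracy.

| Input | Activation | Samples |
|---|---|---|
| intermittent | GELU, softplus, SiLU, or any other not covered below | $O(d)$, by online SGD |
| intermittent | even (smoothed modulus, cosine) | $O(d\log^2d)$, by online SGD |
| intermittent | odd plus a constant (tanh, sigmoid) | at least $d^{K/2-o(1)}$ for statistical queries |
| Gaussian | any | at least $d^{K/2-o(1)}$ for statistical queries |

The reason is that a rectifying unit measures local contrast even when its filter is wrong. Student and teacher features are therefore correlated at every level before training starts. The top filter receives a signal of order one, and each learned filter passes the backpropagated signal to the layer below it.

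**Related Works.** The closest papers are [4, 6]. Our setting differs from theirs in the input law and in requiring filters to sum to zero. The lower bound holds for zero-sum filters, so the second change alone does not make the problem easier. From [4, 6] we take the plan of propagating an $\ell_\infty$ bound along the trajectory. From [6] we also take the Lindeberg comparison of the curvature at the teacher, and the use of gradient noise that vanishes there. The decomposition of SGD into drift and martingale follows [3], and our Gaussian recursion is a variant of the mean-field recursion of [14].

Input structure is known to help shallow models. Examples include covariance spikes aligned with the target [12], power-law spectra [17], and correlated patches [8] (see also [11]). Cornacchia, Mikulincer and Mossel [5] show that a random shift of the input removes the information exponent of a single-index model. We use analyticity much as they do. The obstruction caused by depth is a different one, since it is already present at information exponent one.

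For deep targets, the guarantees in [7, 15, 16] train the layers separately, starting from the input, and [2] trains a specially designed quadratic network. Here all layers share one loss and one constant step size. The resulting order of learning resembles the staircases of [1], with layers in place of coordinates. Finally, Jarrett et al. [10] observed that rectification is decisive in convolutional networks, and that random rectified filters are already useful. Both observations have counterparts in our theorems.

**Notation.** $G$ is a standard Gaussian. For a tuple $\theta=(\theta_1,\dots,\theta_K)$, we write $\|\theta\|$ for the Euclidean norm and $\|\theta\|_\infty$ for the largest absolute entry. Scalar functions act entrywise.

## 2 The Model

Consider the complete $d$-ary tree whose leaves are at level $0$ and whose root is at level $K$. The children of a node $o$ are $o1,\dots,od$. Filters lie in
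$$\mathbb S=\{w\in\mathbb R^d:\ \|w\|=1,\ \textstyle\sum_iw(i)=0\}.$$
Given an input $X$ indexed by the leaves and $\theta\in\mathbb S^K$, set $Z_o=X_o$ at the leaves. At a node of level $k\ge1$, set
$$Y_o=\sum_{i=1}^d\theta_k(i)Z_{oi},\qquad Z_o=\phi(Y_o).$$
The output is $f_\theta(X)=Z_{\rm root}$. A zero-sum filter is an ordinary filter applied after subtracting the patch mean.

Let $W$ have mean one and compact support in $(0,\infty)$. Attach an independent copy of $W$ to each internal node. The *contrast* $h_o$ is the product of the multipliers at $o$ and at its ancestors. Below a node $o$ of level one, the pixels are
$$X_{oi}=\sqrt{h_o}\,\xi_{oi},\qquad \xi_{oi}\ \text{i.i.d. }N(0,1).$$
Thus $X$ is centered with identity covariance. It is Gaussian when $W\equiv1$. We call it *intermittent* when the support of $W$ is infinite, for instance when $W$ is uniform on a short interval.

**Assumption (A1), regularity.** The activation $\phi$ is smooth and non-constant, and each derivative of positive order is bounded.

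This is assumed throughout. We call $\phi$ *rectifying* if $\phi(x)+\phi(-x)$ is non-constant, that is, if $\phi$ is not an odd function plus a constant.

The next assumption is used only for growing depth. Let $\Sigma(v)=\operatorname{Var}\phi(\sqrt v\,G)$.

**Assumption (A2), non-degeneracy.** $\Sigma(1)=1$, and $\mathbb E\phi'(G)$, $\mathbb E\phi''(G)$ and $\Sigma'(1)$ are nonzero.

GELU and softplus satisfy (A2) after rescaling (Remark A.2).

## 3 Main Results

### 3.1 Setup

Labels are $y=f_{\theta^*}(X)+\sigma\xi'$, where $\xi'$ is an independent standard Gaussian and $\sigma\in[0,1]$. The population loss is $\mathcal L(\theta)=\frac12\mathbb E(f_\theta(X)-y)^2$. Let $P_w=I-ww^\top-\mathbf 1\mathbf 1^\top/d$ be the projection onto the tangent space of $\mathbb S$ at $w$. Online SGD starts from independent uniform filters on $\mathbb S$. With a fresh sample at each step, it updates all layers by
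$$\theta_{k,t+1}=\frac{\theta_{k,t}-\delta g_{k,t}}{\|\theta_{k,t}-\delta g_{k,t}\|},\qquad g_{k,t}=P_{\theta_{k,t}}\nabla_{\theta_k}\tfrac12\big(f_{\theta_t}(X_t)-y_t\big)^2.$$
The overlaps are $m_{k,t}=\langle\theta_{k,t},\theta_k^*\rangle$.

**Theorem 3.1 (Recovery at every depth).** Fix $K$, a rectifying $\phi$, an intermittent input, and $\nu\in(0,1)$. There are $c,C>0$, depending only on these, such that for $d\ge C$ and $\varepsilon\in(0,\frac12)$ the following holds with probability at least $1-\nu$.

1. Suppose $\phi$ is not even and $\|\theta^*\|_\infty\le c$. With $\delta=c/(d(1+\sigma^2/\varepsilon))$, we have $\min_km_{k,n}\ge1-\varepsilon$ at a deterministic time
$$n\le Cd\,(1+\sigma^2/\varepsilon)\log(1/\varepsilon).$$
2. Suppose $\phi$ is even and $\|\theta^*\|_\infty\le d^{-1/3}$. With $\delta=c/(d(\log d+\sigma^2/\varepsilon))$, we have $\min_k|m_{k,n}|\ge1-\varepsilon$ at a deterministic time
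$$n\le Cd\,(\log d+\sigma^2/\varepsilon)\log(d/\varepsilon).$$

A uniformly random teacher meets both delocalization conditions with high probability. For even $\phi$, the signs of the filters do not affect $f_\theta$.

**Theorem 3.2 (Growing depth, vanishing intermittency).** Assume (A2), and fix $\alpha\in(0,\frac13]$ and $\nu\in(0,1)$. Let $W$ be uniform on $[1-\omega,1+\omega]$ with $\omega=d^{-\alpha/120}$. There is $c>0$ such that the following holds whenever $K\le c\log d$, $\|\theta^*\|_\infty\le d^{-\alpha}$ and $\varepsilon\in(0,\frac12)$. For a suitable constant step size, with probability at least $1-\nu$, we have $\min_km_{k,n}\ge1-\varepsilon$ at a deterministic time
$$n\le d^{1+\alpha}(1+\sigma^2/\varepsilon)\log(1/\varepsilon).$$

For even activations, joint training separates the layers sharply in time.

**Theorem 3.3 (Layers are learned from the top down).** In the setting of Theorem 3.1(2), there are constants $0<T_K<\dots<T_1$, given by (14), with the following property. For every $\beta,\nu\in(0,1)$ there is $c>0$ such that, for large $d$ and $\delta\le c/(d\log d)$, with probability at least $1-\nu$, every layer $k$ satisfies
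$$|m_{k,t}|\le\beta\ \text{ if }\ \frac{\delta t}{\log d}\le T_k-\beta,\qquad |m_{k,t}|\ge1-\beta\ \text{ if }\ T_k+\beta\le\frac{\delta t}{\log d}\le T_1+1.$$

We turn to lower bounds. A *statistical query* (SQ) is a function $\psi(X,y)\in[-1,1]$, and an oracle returns its expectation up to a tolerance $\tau$. As usual, we read $\tau^{-2}$ as a sample size. The queries of a *round* may depend only on the answers from earlier rounds. For even $d$, let $\mathbb H=\mathbb S\cap\{\pm d^{-1/2}\}^d$. Teachers in $\mathbb H^K$ meet all the delocalization conditions above.

**Theorem 3.4 (Lower bounds).** Fix $K$, $\phi$, the law of $W$, $\sigma\in(0,1]$ and $\alpha\in(0,\frac14)$. Let $\theta^*$ be uniform on $\mathbb H^K$. Consider an algorithm that makes at most $\exp(d^\alpha)$ queries and returns unit vectors $\hat\theta_k$. There is a valid oracle for which, with probability $1-o_d(1)$, we have $|\langle\hat\theta_k,\theta_k^*\rangle|\le d^{-1/2+\alpha}$ in each of the following cases.

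1. For all $k$, if $\tau\ge d^{-K(1/4-\alpha)}$ and either $W\equiv1$ or $\phi$ is not rectifying.
2. For all $k\le K-R(\ell-1)$, if the algorithm uses $R$ rounds and $\tau\ge d^{-\ell(1/4-\alpha)}$ for an integer $\ell\ge2$.

If $W\equiv1$ and $\Sigma(1)=1$, part 1 holds uniformly over $K\le c\log d$, with $c=c(\phi,\sigma,\alpha)>0$.

Some remarks on these statements:

- *On the size of the separation.* Take $K$ to be a small multiple of $\log d$. In Theorem 3.2 every pixel is a standard Gaussian multiplied by $1+o(1)$, and $d^{1+\alpha}$ samples suffice at fixed accuracy, up to a constant. Without these multipliers the SQ complexity is $d^{\Omega(\log d)}$.
- *On hierarchy.* With $\ell=3$, part 2 says that below $d^{3/2-o(1)}$ samples each round uncovers at most two more layers, counted from the output. With $R=1$ and $\ell=K$, it says that learning the first layer in one round, as in one-step analyses of feature learning, still costs $d^{K/2-o(1)}$ samples.
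- *On initialization.* No condition on the signs of the initial overlaps is needed.

### 3.2 Main Elements of the Proof

**The population gradient.** Proposition B.3 shows that, when all filters are delocalized,
$$P_{\theta_k}\nabla_{\theta_k}\mathcal L\approx-A_k(m)\,(\theta_k^*-m_k\theta_k),\qquad A_k(m)=S_k(m)\prod_{j>k}m_j.$$
Here $S_k$ is a weighted covariance between the student and teacher features that enter layer $k$. The gradient is a sum over $d^{K-k}$ patches, so errors cannot be bounded one patch at a time. We instead propagate a single function of two variables down the tree. Its norm grows by only a constant factor per layer, because the filters sum to zero.

**Weak recovery.** The feature covariance has a part produced by the lower filters and a part produced by shared contrast; see (2). For Gaussian inputs the second part vanishes, and $A_k$ contains all the other overlaps as factors. For intermittent inputs and rectifying $\phi$, the second part is positive. In the non-even case this gives the triangular system
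$$\dot m_k\gtrsim(1-m_k^2)\prod_{j>k}m_j.$$
The highest unlearned layer always has a drift of order one. This drift dominates the gradient of $\mathbb Ef_\theta^2$, which is the obstacle to $K>2$ identified in [6]. For even $\phi$ the drift is of order $m_k\prod_{j>k}m_j^2$. Parity then cancels the leading non-Gaussian correction, so the error falls below the initial overlap.

**Strong recovery.** Near the teacher, the negative gradient points toward it, and the gradient noise is controlled by the distance to it. The distance then contracts geometrically, down to the floor set by the label noise.

**Lower bounds.** Consider two networks, and change the dependence between their features at some level without changing the marginals. Each higher layer damps the effect by a factor $C(|m_j|+d^{-1/2})$. Both parts of Theorem 3.4 follow from this contraction and the pairwise-correlation method of [9].

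## 4 Conclusions and Future Directions

On intermittent inputs, the parity of the activation decides whether the sample exponent of the MSIM grows with depth. When the activation rectifies, plain backpropagation on the MSE learns all the layers at nearly the parametric rate in $d$.

We do not analyze MSE training on exactly Gaussian inputs for $K\ge3$, beyond the SQ lower bound. Our depth is at most logarithmic in $d$, so the regime of fixed $d$ and diverging $K$ is not covered. The exponents in Theorem 3.2 are not optimized. Filters with nonzero sum would act as trainable biases and would need a separate landscape analysis. ReLU, multiple channels and overlapping patches are further natural directions.

# Appendix

## A The Gaussian Proxy

Fix the path $o_K,\dots,o_1$ that starts at the root and always takes the first child, and write $h_k=h_{o_k}$. If $[w_-,w_+]$ is the convex hull of the support of $W$, then $h_k$ lies in $\mathcal I_k=[w_-^{K-k+1},w_+^{K-k+1}]$. Set $\mathcal I_{K+1}=\{1\}$. For quantities in the subtree of $o_k$, we write $\mathbb E_h$ for the expectation given $h_k=h$. Under $\mathbb E_h$, the $d$ subtrees below $o_k$ are i.i.d. Put $L=\max(1,\|\phi'\|_\infty)$ and $a_n(v)=\mathbb E\phi^{(n)}(\sqrt v\,G)$.

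For $m\in[-1,1]^K$ and $h>0$, start from $v_1(h)=r_1(h)=h$. Let $G_k(h)$ be a centered Gaussian pair with both variances $v_k(h)$ and covariance $m_kr_k(h)$. Let $v_{k+1}(h)$ and $r_{k+1}(h)$ be the variance and covariance of the pair $\phi(G_k(hW))$, computed over both $W$ and the Gaussians. Cauchy–Schwarz gives $|r_k|\le v_k$, so the recursion is well defined. By total covariance and Mehler's formula, with $v_k$ and $r_k$ evaluated at $hW$ on the right,
$$v_{k+1}(h)=\Xi_k(h)+\mathbb E_W\Sigma(v_k),\qquad \Xi_k(h):=\operatorname{Var}_Wa_0(v_k(hW)),\tag{1}$$
$$r_{k+1}(h)=\Xi_k(h)+\mathbb E_W\sum_{n\ge1}\frac{a_n(v_k)^2}{n!}(m_kr_k)^n.\tag{2}$$
Define also
$$J_k(h)=\mathbb E\big[\phi'(G_{k,1}(h))\,\phi'(G_{k,2}(h))\big]=\sum_{n\ge0}\frac{a_{n+1}(v_k(h))^2}{n!}(m_kr_k(h))^n,\tag{3}$$
$$S_k(m)=\mathbb E\Big[r_k(h_k)\prod_{j\ge k}J_j(h_j)\Big],\qquad A_k(m)=S_k(m)\prod_{j>k}m_j.\tag{4}$$

**Constants.** Let $V\ge1$ satisfy $1/V\le v_k\le V$ on $\mathcal I_k$ for all $k\le K$. Such a $V$ exists because $v_k$ is continuous and positive. Unless stated otherwise, $C$, $c$ and implicit constants depend only on $\phi$ and $V$, and may change from line to line.

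The derivative of $\mathbb E[\phi^{(s)}(G_{k,1})\phi^{(s)}(G_{k,2})]$ with respect to the covariance is the same expression with $s+1$ in place of $s$, and so is bounded. By induction, $S_k$ is bounded by $C^K$ and is $C^K$-Lipschitz in $m$ for the sup norm.

**Lemma A.1 (Contrast provides a signal).**

(a) Let the input be intermittent, and let $\phi$ be rectifying and not even. Then there is $\lambda\in(0,1]$ with $S_k\ge\lambda$ on $[0,1]^K$ for all $k$.

(b) Let the input be intermittent and $\phi$ even. Then $A_k(m)=B_k(m)\,m_k\prod_{j>k}m_j^2$. Here $B_k$ is Lipschitz, and $\lambda\le B_k\le C^K$ on $[-1,1]^K$ for some $\lambda\in(0,1]$.

(c) Assume (A2), and let $W$ be uniform on $[1-\omega,1+\omega]$ with $\omega\le c^K$. Then the conclusion of (a) holds with $V=2$ and $\lambda\ge c^K\omega^2$, where $c$ depends only on $\phi$.

In (a) and (b), $V$ and $\lambda$ do not depend on $d$.

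*Proof.* For continuous $F$ of polynomial growth, the map $v\mapsto\mathbb EF(\sqrt vG)$ is real-analytic on $(0,\infty)$. By uniqueness of Laplace transforms, it vanishes identically only if $F$ is odd. So if $\phi$ is rectifying, then $a_0$ is non-constant and $a_2=2a_0'\not\equiv0$. If $\phi$ is not even, then $a_1\not\equiv0$.

Averaging over a compactly supported $W$ preserves analyticity, so (1) shows that each $v_k$ is analytic. The bound $v_{k+1}(h)\le L^2\mathbb Ev_k(hW)$ gives $0<v_k(h)\le L^{2k}h$, so $v_k$ is non-constant.

The support of $W$ has an accumulation point. The identity theorem therefore gives, for every $h>0$,
$$\Xi_k(h)>0,\qquad \mathbb E\,a_n(v_k(hW))^2>0\ \text{ whenever }a_n\not\equiv0.\tag{5}$$
By compactness these bounds are uniform over $h\in\mathcal I_{k+1}$.

(a) For $m\in[0,1]^K$, induction in (2) gives $r_{k+1}\ge\Xi_k$. Then (3) gives $J_j\ge a_1(v_j)^2$. Insert these bounds in (4), and integrate over $h_k,h_{k+1},\dots,h_K$ in that order using (5).

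(b) Now $a_n=0$ for odd $n$. Hence $r_{k+1}\ge\Xi_k$ for every $m$. Also $J_j=m_jr_jJ_j^\circ$, where $J_j^\circ$ is the average of $\mathbb E[\phi''\phi'']$ over covariances between $0$ and $m_jr_j$. The factor $J_j^\circ$ is bounded, Lipschitz, and at least $a_2(v_j)^2$. The claim follows as in (a), with
$$B_k=\mathbb E\Big[r_k(h_k)\prod_{j\ge k}r_j(h_j)J_j^\circ(h_j)\Big].$$

(c) Let $x_k=\sup_{\mathcal I_k}|v_k-1|$, so that $x_1\le2K\omega$. While $x_k\le\frac12$, equation (1) gives
$$v_{k+1}(h)-1=\Sigma'(1)\,\mathbb E[v_k(hW)-1]+O(x_k^2).$$
Thus $x_{k+1}\le Cx_k$, and every $x_k$ is at most $C^K\omega\le\frac12$. Iterating the display and using $\mathbb EW=1$,
$$v_k(h)=1+\Sigma'(1)^{k-1}(h-1)+O(C^K\omega^2).$$
Consequently
$$\sqrt{\Xi_k(h)}\ge|a_0'(1)|\,|\Sigma'(1)|^{k-1}\frac{h\omega}{\sqrt3}-C^K\omega^2\ge c^K\omega.$$
Moreover $a_1(v_j)^2\ge c$. Conclude as in (a). ∎

**Remark A.2.** GELU and softplus have the form $x/2+e(x)$, where $e$ is even and both $e(x)$ and $xe'(x)$ increase on $x>0$. For softplus, $xe'(x)=\frac x2\tanh\frac x2$. For GELU, $(xe')'=\int_0^x\varphi+(3x-x^3)\varphi(x)$, where $\varphi$ is the Gaussian density. The second term is negative only for $x>\sqrt3$, where it exceeds $-0.2$ while the first exceeds $0.45$.

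In both cases $\mathbb E\phi'(G)=\frac12$ and $\mathbb E\phi''(G)=\mathbb E[Ge'(G)]>0$. Also $\Sigma'(1)=\frac14+\operatorname{Cov}(e(G),Ge'(G))>0$, since both functions increase in $|G|$. Multiplying $\phi$ by a constant gives (A2).

## B Proof of the Population Estimates

### B.1 One layer

We use two classes of functions on $\mathbb R^2$. For functions of pre-activations, set
$$\|F\|=\max_{j\le6}\sup_ue^{-|u|}|\nabla^jF(u)|.$$
For functions of centered features, write $H=\mathcal O(a)$ if $|\nabla^jH(z)|\le Ca\,e^{|z|/(2L)}$ for all $j\le6$. By the chain rule, if $H=\mathcal O(a)$ and $|\mu|\le C$, then
$$\|H(\phi(u)-\mu)\|+\|\phi'(u_1)H(\phi(u)-\mu)\|\le Ca.\tag{6}$$
A function on $\mathbb R^2$ is called even or odd with respect to $u\mapsto-u$.

Put $M_0=2e^{4V+1}$. A centered law on $\mathbb R^2$ is *admissible* if each coordinate $\zeta$ has variance at most $2V$ and satisfies $\mathbb Ee^{2|\zeta|/L}\le M_0^2$. This depends only on the marginals.

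Let $\zeta_1,\dots,\zeta_d$ be i.i.d. and admissible. Let $w,w^*$ be unit vectors whose entries are at most $\eta$ in absolute value. Set
$$D_i=\operatorname{diag}(w(i),w^*(i)),\qquad U=\sum_iD_i\zeta_i,\qquad F^{[i]}(z)=\mathbb EF(U-D_i\zeta_i+D_iz).$$
In operator norm, $|D_i|\le\eta$ and $\sum_i|D_i|^2\le2$. A *hybrid* is a sum obtained from $U$ by deleting some terms and replacing some others by independent Gaussians of the same covariance.

**Lemma B.1.** Let $\eta\le c$ and $\|F\|\le1$.

(a) Each coordinate $Y$ of a hybrid satisfies $\mathbb Ee^{2|Y|}\le M_0$.

(b) Replacing a hybrid by the Gaussian of the same covariance changes $\mathbb EF$ by $O(\eta)$. This uses only three derivatives of $F$. In particular, $\mathbb EF=O(\eta)$ for odd $F$. For even $F$, the change is $O(\eta^2)$.

(c) We have
$$F^{[i]}(z)=\mathbb EF(U)+\mathbb E\nabla F(U)\cdot D_iz+\tfrac12\mathbb E\nabla^2F(U):\big[(D_iz)^{\otimes2}-\mathbb E(D_i\zeta_i)^{\otimes2}\big]+\mathcal O(|D_i|^3).$$

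*Proof.* (a) Taylor expansion bounds the moment generating function of the $i$th summand at $\pm2$ by $\exp(4Vw(i)^2+C|w(i)|^3)$. The product of these bounds is at most $e^{4V+C\eta}\le e^{4V+1}$. By Cauchy–Schwarz, it follows also that $\mathbb Ee^{|\tilde U|}\le M_0$ for every hybrid $\tilde U$.

(b) Replace the summands one at a time. At step $i$, expand around the hybrid $\tilde U_i$ that omits the $i$th term. The terms of order at most two cancel. By (a), the remainder is $O(|D_i|^3)$, and these remainders sum to $O(\eta)$.

For even $F$, expand one order further. The new remainders sum to $O(\sum_i|D_i|^4)=O(\eta^2)$. The cubic term is $O(|D_i|^3\,|\mathbb E\nabla^3F(\tilde U_i)|)$. Since $\nabla^3F$ is odd, its expectation is $O(\eta)$ by the first claim.

(c) By (a), $|\nabla^jF^{[i]}(z)|\le C|D_i|^je^{\eta|z|}$. So $F^{[i]}$ equals its second-order Taylor polynomial at $0$ plus $\mathcal O(|D_i|^3)$. Averaging over $z=\zeta_i$ gives $\mathbb EF(U)$, which identifies the constant term. Since $\zeta_i$ is centered, $\mathbb E\nabla^jF(U-D_i\zeta_i)=\mathbb E\nabla^jF(U)+O(|D_i|^2)$ for $j=1,2$. ∎

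### B.2 Forward and backward passes

Let $\theta,\theta^*\in\mathbb S^K$ have overlaps $m$, and suppose $\|\theta\|_\infty,\|\theta^*\|_\infty\le\eta\le c^K$. Set $p=2$ if $\phi$ is even, and $p=1$ otherwise.

Let $U_k=(Y_k,Y_k^*)$ be the student and teacher pre-activations at $o_k$. Let $(Z_i,Z_i^*)$ be the features at the $i$th child of $o_k$. Let $\mu_k(h)$ be their mean under $\mathbb E_h$, and put $\zeta_i=(Z_i,Z_i^*)-\mu_k(h)$. Because the filters sum to zero, $U_k=\sum_iD_i\zeta_i$ with $w=\theta_k$ and $w^*=\theta_k^*$.

**Lemma B.2 (Forward pass).** For $k\le K$ and $h\in\mathcal I_k$, the law of $\zeta_i$ is admissible and $|\mu_k(h)|\le C$. Its variances and covariance equal $v_k(h)$ and $r_k(h)$ up to $C^k\eta^p$. Moreover
$$|\mathbb E_hF(U_k)-\mathbb EF(G_k(h))|\le C^k\eta^p\|F\|,$$
where $F$ is required to be even if $p=2$.

*Proof.* At $k=1$ we have $\zeta_i=\sqrt h\,(\xi_i,\xi_i)$. This is admissible, and the covariance error $e_1$ is zero.

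Suppose the law at level $k$ is admissible, with covariance error at most $e_k$ for all $h$. Then the covariance of $U_k$ is within $O(e_k)$ of that of $G_k(h)$. Gaussian expectations of $F$ are $C\|F\|$-Lipschitz in the covariance. With Lemma B.1(b), this bounds the displayed difference by $C(\eta^p+e_k)\|F\|$.

Apply this to $\phi(u_a)$ and $\phi(u_a)\phi(u_b)$ for $a,b\in\{1,2\}$, which are even when $\phi$ is even. Averaging over $W$ gives $e_{k+1}\le C(\eta^p+e_k)$. In particular, the variances at level $k+1$ lie in $[1/(2V),2V]$.

Finally, $|\phi(Y)-\mathbb E\phi(Y)|\le L|Y|+L\mathbb E|Y|$. Lemma B.1(a) and Jensen's inequality now give the exponential moment bound $M_0^2$ and the bound on the mean. ∎

**Proposition B.3 (Population gradient).** Under the same assumptions,
$$P_{\theta_k}\nabla_{\theta_k}\mathcal L=-A_k(m)(\theta_k^*-m_k\theta_k)+E_k,\qquad\|E_k\|\le C^K\eta^p,\quad\|E_k\|_\infty\le C^K\eta^{p+1}.$$

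*Proof.* *Step 1: a backward recursion.* We construct random functions $b_k$, determined by $h_{k+1},\dots,h_K$, such that
$$\partial\mathcal L=\mathbb E[b_k(U_k)\,\partial Y_k]\tag{7}$$
for every partial derivative $\partial$ in a coordinate of $\theta_1,\dots,\theta_k$. They will satisfy $\|b_k\|\le C^{K-k+1}$, and they will be odd when $\phi$ is even. Differentiation under the expectation is justified because the derivatives of $f_\theta$ grow polynomially in $X$.

Start from $b_K(u)=(\phi(u_1)-\phi(u_2))\phi'(u_1)$. Given $b_k$, condition on $h_k,\dots,h_K$ and apply Lemma B.1(c). The quadratic term is $\mathcal O(\|b_k\||D_i|^2)$. When $\phi$ is even, $\nabla^2b_k$ is odd, so this term gains a factor $\eta$ by Lemma B.1(b). In both cases
$$b_k^{[i]}(z)=\gamma_k^0+\gamma_k^1\theta_k(i)z_1-\gamma_k\theta_k^*(i)z_2+\mathcal O(\|b_k\||D_i|\eta^p).\tag{8}$$
Here $\gamma_k^0,\gamma_k^1,\gamma_k$ are the conditional expectations of $b_k$, $\partial_1b_k$ and $-\partial_2b_k$ at $U_k$. They are $O(\|b_k\|)$ and do not depend on $i$. Since $\sum_i\theta_k(i)=0$,
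$$\Psi_k(z):=\sum_i\theta_k(i)\,b_k^{[i]}(z)=\gamma_k^1z_1-m_k\gamma_kz_2+\mathcal O(\|b_k\|\eta^p).\tag{9}$$

If $\partial$ belongs to a layer below $k$, then $\partial Y_k=\sum_i\theta_k(i)\,\partial Z_i$. The subtrees are conditionally i.i.d., so (7) becomes $\partial\mathcal L=\mathbb E[\Psi_k(\zeta_1)\,\partial Z_1]$. This is (7) at level $k-1$, with
$$b_{k-1}(u)=\phi'(u_1)\,\Psi_k\big(\phi(u)-\mu_k(h_k)\big).$$
By (6), $\|b_{k-1}\|\le C\|b_k\|$. If $\phi$ is even, then $b_{k-1}$ is odd.

*Step 2: the teacher coefficient.* Lemma B.2 gives $\gamma_K=J_K(h_K)+O(C^K\eta^p)$. Differentiating (9) in $z_2$ and using Lemma B.2 again,
$$\gamma_{k-1}=m_k\gamma_kJ_{k-1}(h_{k-1})+O(C^K\eta^p).$$
Since $|J_j|\le L^2$, it follows that
$$\gamma_k=\prod_{j>k}m_j\prod_{j\ge k}J_j(h_j)+O(C^K\eta^p).$$
Therefore $\mathbb E[\gamma_k\operatorname{Cov}(Z_1,Z_1^*\mid h_k)]=A_k(m)+O(C^K\eta^p)$.

*Step 3: the gradient.* For the coordinate $\theta_k(i)$ we have $\partial Y_k=Z_i$. By (7), (8) and Step 2,
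$$\frac{\partial\mathcal L}{\partial\theta_k(i)}=\mathbb E\big[b_k^{[i]}(\zeta_1)Z_1\big]=x+x'\theta_k(i)-A_k(m)\theta_k^*(i)+O(C^K|D_i|\eta^p),$$
where $x$ and $x'$ do not depend on $i$. The projection $P_{\theta_k}$ removes the first two terms. The error vector $e$ has $\|e\|\le C^K\eta^p$, and
$$\|P_{\theta_k}e\|_\infty\le2\|e\|_\infty+\eta\|e\|\le C^K\eta^{p+1}.\qquad∎$$

### B.3 Moments and curvature

Write $Q(\theta)=\frac12\|\theta-\theta^*\|^2=\sum_k(1-m_k)$.

**Lemma B.4 (Moments).** Let all $\theta_k$ and $\Delta_k$ sum to zero, with $\|\theta_k\|\le1$ and $\|\Delta\|\le1$. Let dots denote derivatives in the direction $\Delta$. For each fixed $q$, the variables $Y,\dot Y,\ddot Y,Z,\dot Z,\ddot Z$ at any node have $L^q$ norm at most $C_q^K$, conditionally on the contrast of that node. Consequently, for $\theta\in\mathbb S^K$ and any unit vector $u$, the stochastic gradient satisfies
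$$\|\langle g_k,u\rangle\|_{L^{48}}\le C^K(\sqrt Q+\sigma),\qquad\big\|\,\|g\|^2\big\|_{L^{24}}\le C^Kd\,(Q+\sigma^2).\tag{10}$$

*Proof.* For i.i.d. variables $x_i$, a zero-sum vector $w$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iw(i)x_i\|_{L^q}\le C_q\|w\|\,\|x_1\|_{L^q}$. Apply this to
$$Y=\sum_i\theta_k(i)Z_i,\qquad\dot Y=\sum_i\big(\Delta_k(i)Z_i+\theta_k(i)\dot Z_i\big),\qquad\ddot Y=\sum_i\big(2\Delta_k(i)\dot Z_i+\theta_k(i)\ddot Z_i\big).$$
We also have $|Z|\le C(1+|Y|)$, $|\dot Z|\le C|\dot Y|$ and $|\ddot Z|\le C(\dot Y^2+|\ddot Y|)$. Treat the orders $0,1,2$ in turn. Each satisfies a linear recursion in $k$ with forcing at most $C_q^K$, which proves the first claim.

Integrating along the segment from $\theta^*$ to $\theta$ gives $\|f_\theta-y\|_{L^{96}}\le C^K(\sqrt Q+\sigma)$. The variable $\langle g_k,u\rangle$ is the product of $f_\theta-y$ and the derivative of $f_\theta$ along $P_{\theta_k}u$. Hölder's inequality gives the first bound in (10), and summing over coordinates gives the second. ∎

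**Lemma B.5 (Curvature).** If $\|\theta^*\|_\infty\le c^K$ and $Q(\theta)\le c^K$, then $\langle\mathbb Eg,\theta-\theta^*\rangle\ge c^KQ(\theta)$.

*Proof.* Put $\eta=\|\theta^*\|_\infty$. We first show that $\mathbb E\dot f^2\ge c^K$ at $\theta^*$ for every unit tangent direction $\Delta$.

Under $\mathbb E_h$, the pair $(Y_k,\dot Y_k)$ is a sum of independent centered pairs
$$(x_i,t_i)=\Big(\theta_k^*(i)\bar Z_i,\ \ \Delta_k(i)\bar Z_i+\theta_k^*(i)\bar{\dot Z}_i\Big),$$
where bars denote centering. Since $\Delta_k\perp\theta_k^*$,
$$\mathbb E_h\dot Y_k^2=\|\Delta_k\|^2\operatorname{Var}_hZ_1+\operatorname{Var}_h\dot Z_1.\tag{11}$$

Apply the Lindeberg replacement to the functions $\phi'(x)t$ and $\phi'(x)^2t^2$. Each nonzero third derivative involves at least one $x$-derivative. So the $i$th remainder is at most
$$C|x_i|(x_i^2+t_i^2)(1+|\tilde t|+|t_i|)^2,$$
where $\tilde t$ is the second coordinate of the hybrid sum. By Lemma B.4 and Hölder's inequality, its mean is at most $C^K\eta(\theta_k^*(i)^2+\Delta_k(i)^2)$. The total error is at most $C^K\eta$.

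Let $(\hat Y,\hat T)$ be the Gaussian pair with the same covariance. Write $\hat T=x\hat Y+R$ with $R$ independent of $\hat Y$. Then
$$\operatorname{Var}(\phi'(\hat Y)\hat T)=x^2\operatorname{Var}(\hat Y\phi'(\hat Y))+\mathbb ER^2\,\mathbb E\phi'(\hat Y)^2\ge c\,\mathbb E\hat T^2.$$
The inequality holds because $\operatorname{Var}\hat Y\in[1/(2V),2V]$, and because $s\mapsto s\phi'(s)$ vanishes at $0$ but not identically.

Let $s_k=\inf_h\operatorname{Var}_h(\phi'(Y_k)\dot Y_k)$ and $s_0=0$. Combining the above with (11) and the law of total variance,
$$s_k\ge c(\|\Delta_k\|^2+s_{k-1})-C^K\eta.$$
Hence $\mathbb E\dot f^2\ge s_K\ge c^K-C^K\eta$, as claimed.

Now let $\Delta=\theta-\theta^*$. Its projections onto the tangent spaces at $\theta$ and at $\theta^*$ are both within $\|\Delta\|^2$ of $\Delta$. By Lemma B.4, both $f_\theta-f_{\theta^*}$ and $Df_\theta[P_\theta\Delta]$ are within $C^K\|\Delta\|^2$ of $Df_{\theta^*}[P_{\theta^*}\Delta]$ in $L^2$. Therefore
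$$\langle\mathbb Eg,\Delta\rangle=\mathbb E\big[(f_\theta-f_{\theta^*})\,Df_\theta[P_\theta\Delta]\big]\ge c^K\|\Delta\|^2-C^K\|\Delta\|^3.\qquad∎$$

## C Proof of the Online SGD Dynamics

Let $\lambda$ be given by Lemma A.1. Let $\Lambda$ be any number with
$$\Lambda\ge C_0^K/(\nu\lambda).$$
We choose $C_0=C_0(\phi,V)\ge200$ so large that each of the finitely many bounds $C^K$ used below is at most $\Lambda$, and each $c^K$ is at least $2/\Lambda$. Throughout, $\delta\le1/d$. For a horizon $T\ge1$, put $N=\lceil T/\delta\rceil$, so that $\delta N\le2T$. We write $\mathbb E_t$ for the expectation given the trajectory up to time $t$, and $\pm a$ for a term of absolute value at most $a$.

### C.1 One step and delocalization

Fix a layer $k$ and a unit vector $u$, and let $x_t=\langle\theta_{k,t},u\rangle$. Let $\upsilon=1-(1+\delta^2\|g_{k,t}\|^2)^{-1/2}$, so that $0\le\upsilon\le\min(1,\delta^2\|g_{k,t}\|^2)$. Since $g_{k,t}\perp\theta_{k,t}$,
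$$x_{t+1}=x_t-\delta\langle g_{k,t},u\rangle-\upsilon x_t+\upsilon\delta\langle g_{k,t},u\rangle.$$
By (10), the predictable coefficient $\kappa_{k,t}=\mathbb E_t\upsilon/\delta$ lies in $[0,\Lambda\delta d]$. The last term has conditional mean $O(C^K\delta^2)$. The martingale increment $\Delta M_{t+1}=x_{t+1}-\mathbb E_tx_{t+1}$ has conditional $L^{24}$ norm at most $C^K\delta$.

Suppose $\|\theta_t\|_\infty,\|\theta^*\|_\infty\le\eta\le1/\Lambda$. Then $\eta^2\ge1/d\ge\delta$. Taking $u$ to be a coordinate vector or $\theta_k^*$, Proposition B.3 gives
$$\theta_{k,t+1}(i)=\big[1-\delta(A_km_{k,t}+\kappa_{k,t})\big]\theta_{k,t}(i)+\delta A_k\theta_k^*(i)\pm\delta\Lambda\eta^2+\Delta M^{k,i}_{t+1},\tag{12}$$
$$m_{k,t+1}=(1-\delta\kappa_{k,t})m_{k,t}+\delta A_k(1-m_{k,t}^2)\pm\delta\Lambda\eta^p+\Delta M^k_{t+1},\tag{13}$$
where $A_k=A_k(m_t)$.

Let $\mathcal G$ be the event that the following are all at most $d^{-1/3}$ in absolute value: the initial coordinates, the initial overlaps, and the martingales $M_t^{k,i}$ and $M_t^k$ for $t\le N$.

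**Lemma C.1 (Good event).** If $\Lambda\sqrt T\le d^{1/24}$, then $\mathbb P(\mathcal G^c)\le1/d$.

*Proof.* By Burkholder's inequality, the maximum of each martingale has $L^{24}$ norm at most $C^K\delta\sqrt N\le\Lambda\sqrt{T/d}$. By Markov's inequality, it exceeds $d^{-1/3}$ with probability at most $d^{-3}$. Each initial quantity exceeds $d^{-1/3}$ with probability at most $2e^{-d^{1/3}/4}$. There are $K(d+1)$ quantities of each kind, and a union bound concludes. ∎

**Lemma C.2 (Delocalization).** Suppose $\Lambda\sqrt T\le d^{1/24}$ and $\|\theta^*\|_\infty\le\eta_0$, where $d^{-1/3}\le\eta_0\le(\Lambda^2T)^{-2}$. Put $\eta=\Lambda^2T\eta_0$. On $\mathcal G$, if $t\le N$ and $A_k(m_s)m_{k,s}\ge-1/T$ for all $k$ and all $s<t$, then $\|\theta_t\|_\infty\le\eta$.

*Proof.* Note that $\eta^2\le\eta_0$ and $\eta\le1/\Lambda$. By induction on $t$, (12) holds at all earlier times. The coefficient $A_km_k+\kappa_k$ lies in $[-1/T,2\Lambda]$, and $2\Lambda\delta\le1$. So $z_s=\theta_{k,s}(i)-M_s^{k,i}$ satisfies
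$$|z_{s+1}|\le(1+\delta/T)|z_s|+4\delta\Lambda\eta_0.$$
Hence $|\theta_{k,t}(i)|\le e^2(1+8\Lambda T)\eta_0+\eta_0\le\eta$. ∎

### C.2 Weak recovery and entry into the local basin

**Proposition C.3 (Activations that are not even).** Work in the setting of Lemma A.1(a) or (c). Let $T=\Lambda^7$, and suppose
$$d\ge\Lambda^{120},\qquad\|\theta^*\|_\infty\le\Lambda^{-40},\qquad\delta d\le\Lambda^{-31}.$$
Then $Q(\theta_N)\le\Lambda^{-2}$ on $\mathcal G$.

*Proof.* Lemmas C.1 and C.2 apply with $\eta_0=\Lambda^{-40}$ and $\eta=\Lambda^{-31}$. Since $S_k$ is $\Lambda$-Lipschitz and $\lambda\ge2/\Lambda$, we have $1/\Lambda\le S_k\le\Lambda$ on $[-\Lambda^{-10},1]^K$. Define
$$\Phi_k(m)=S_k(m)(1-m_k^2)\prod_{j>k}m_j,\qquad x_{k,t}=\delta\sum_{s<t}\Phi_k(m_s).$$
If $\|\theta_s\|_\infty\le\eta$ for all $s<t$, then summing (13) gives
$$|m_{k,t}-x_{k,t}|\le2d^{-1/3}+2T\Lambda(\delta d+\eta)\le e_0:=\Lambda^{-20}.$$

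*Step 1: the overlaps stay above $-\Lambda^{-10}$.* Suppose this holds at all times $s<t$. At those times $A_km_k=S_k\prod_{j\ge k}m_j\ge-\Lambda^{-9}$. So Lemma C.2 and the last display hold up to time $t$.

Let $\mathcal N_s=\sum_k(x_{k,s})^-$ be the total negative part. We claim that $\mathcal N_{s+1}\le\mathcal N_s+2\delta K\Lambda e_0$ for $s<t$. This is clear if no overlap is negative at time $s$.

Otherwise, let $j$ be the largest index with $m_j<0$, and put $\pi=\prod_{i>j}m_i\in[0,1]$. Then
$$\Phi_k\ge0\ \ (k>j),\qquad\Phi_j\ge\frac{\pi}{2\Lambda},\qquad\Phi_k\ge-\Lambda\pi|m_j|\ \ (k<j).$$
The indices $k\ne j$ raise $\mathcal N$ by at most $\delta K\Lambda\pi|m_j|$. The index $j$ lowers it by $\min(x_j^-,\delta\Phi_j)$.

If $|m_j|\le2e_0$, the claim follows. If $|m_j|>2e_0$, then $x_j^-\ge|m_j|/2$. Both terms of the minimum are then at least $\delta K\Lambda\pi|m_j|$, because $\delta K\Lambda\le\frac12$ and $|m_j|\le\Lambda^{-10}$. So the claim holds in this case too.

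Thus $\mathcal N_t\le4TK\Lambda e_0\le\Lambda^{-11}$. It follows that $m_{k,t}\ge-\Lambda^{-11}-e_0\ge-\Lambda^{-10}$, which closes the induction.

*Step 2: the layers are learned in turn.* Suppose that $m_j\ge\frac12$ for all $j>k$ from some time until $N$. For $k=K$ this is vacuous. From that time on, $x_k$ is nondecreasing. While $x_k<1-2\Lambda^{-4}$, we have $1-m_k^2\ge\Lambda^{-4}/2$, and so
$$\Phi_k\ge2^{-K-1}\Lambda^{-5}\ge\Lambda^{-6}.$$
After at most $3\Lambda^6/\delta$ further steps, we therefore have $m_k\ge1-3\Lambda^{-4}$ until time $N$. Since $3K\Lambda^6\le T$, all $K$ stages finish by time $N$. Hence $Q(\theta_N)\le3K\Lambda^{-4}\le\Lambda^{-2}$. ∎

**Proof of Theorem 3.3.** Here $K$ and $\Lambda$ are fixed, and implicit constants may depend on them. Let $\Gamma_k$ be the value of $B_k$ at the point whose first $k$ coordinates are $0$ and whose other coordinates are $1$. Define
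$$T_k=\sum_{j\ge k}\frac1{2\Gamma_j},\qquad T=(T_1+1)\log d.\tag{14}$$
It suffices to prove the theorem for small $\beta$, with $O(\beta)$ in place of $\beta$ in the conclusion.

*Step 1: a multiplicative representation.* By Lemma A.1(b), $A_km_k\ge0$ everywhere. So on $\mathcal G$, Lemma C.2 applies at all times with $\eta_0=d^{-1/3}$. It gives $\eta=O(d^{-1/3}\log d)$, and hence $T\eta^2=o(d^{-1/2})$.

Changing the sign of $\theta_k^*$ does not change the data, so we may assume $m_{k,0}>0$. With probability at least $1-\nu/8$, all the numbers $\sqrt d\,m_{k,0}$ lie in a fixed compact subset of $(0,\infty)$. Condition on such an initialization, and put
$$\rho_{k,t}=B_k(m_t)(1-m_{k,t}^2)\prod_{j>k}m_{j,t}^2,\qquad I_{k,t}=\delta\sum_{s<t}\rho_{k,s},\qquad\Pi_{k,t}=\prod_{s<t}(1+\delta\rho_{k,s}-\delta\kappa_{k,s}).$$
Then $\log\Pi_{k,t}=I_{k,t}+O(\delta dT)$, and $\delta dT=O(c)$. In particular, $\Pi_{k,t}\ge\frac12$ for small $c$. On $\mathcal G$, equation (13) with $p=2$ gives
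$$\frac{m_{k,t}}{\Pi_{k,t}}=m_{k,0}+\sum_{s<t}\frac{\Delta M^k_{s+1}}{\Pi_{k,s+1}}+o(d^{-1/2}).$$
The weight $\Pi_{k,s+1}$ is determined at time $s$. So the sum is a martingale, and its second moment is $O(\delta T)=O(c/d)$. Choose $c$ small in terms of $\beta$ and $\nu$. By Doob's inequality, with total probability at least $1-\nu/2$,
$$\big|\log(m_{k,t}/m_{k,0})-I_{k,t}\big|\le\beta\qquad\text{for all }k\text{ and all }t\le N.\tag{15}$$

Let $t_k'$ and $t_k$ be the first times at which $m_k\ge\beta$ and $m_k\ge1-\beta$ respectively, both capped at $N$. Put $t_{K+1}=0$ and $T_{K+1}=0$. Since $I_k$ is nondecreasing, (15) shows that $m_k\ge1-3\beta$ at all times after $m_k$ reaches $1-\beta$.

*Step 2: the lower layers wait.* For $j<k$ and $s<t_k$, we have $\rho_{j,s}\le\Lambda^2\beta^{-1}m_{k,s}^2\rho_{k,s}$. By (15), for every $t\le N$,
$$\delta\sum_{s<t}m_{k,s}^2\rho_{k,s}\le e^{2\beta}m_{k,0}^2\sum_{s<t}e^{2I_{k,s}}(I_{k,s+1}-I_{k,s})\le\tfrac12e^{4\beta}m_{k,t}^2\le1.$$
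So $I_{j,t_k}\le\Lambda^2/\beta$. Consequently $m_{j,t}=O_\beta(d^{-1/2})$ for all $j<k$ and $t\le t_k$.

*Step 3: the length of each stage.* Assume inductively that $\delta t_{k+1}=(T_{k+1}+O(\beta))\log d$. By Step 2, $I_{k,t_{k+1}}=O_\beta(1)$ and $t_{k+1}\le t_k'$. On $[t_{k+1},t_k)$, the higher overlaps are at least $1-3\beta$ and the lower ones are $o(1)$. Thus $\rho_k=\Gamma_k+O(\beta)$ on $[t_{k+1},t_k')$, and $\rho_k\gtrsim\beta$ on $[t_k',t_k)$.

By (15), we always have $I_k\le\frac12\log d+O(1)$. This bounds $\delta(t_k'-t_{k+1})$ by $(1/(2\Gamma_k)+O(\beta))\log d$, so $t_k'<N$. At time $t_k'$, (15) gives $I_k\ge\frac12\log d-O_\beta(1)$. This yields the matching lower bound on $t_k'-t_{k+1}$, and it also shows that $\delta(t_k-t_k')=O_\beta(1)$.

Both $\delta t_k'$ and $\delta t_k$ therefore equal $(T_k+O(\beta))\log d$, which completes the induction. ∎

### C.3 Strong recovery

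**Proposition C.4.** Suppose $\|\theta^*\|_\infty\le1/\Lambda$, $\delta d\le\Lambda^{-2}$ and $\sigma^2\delta d\le\varepsilon\Lambda^{-4}$. Put $N'=\lceil\Lambda\delta^{-1}\log(1/\varepsilon)\rceil$. Given $Q(\theta_N)\le\Lambda^{-2}$, we have $Q(\theta_{N+N'})\le\varepsilon$ with conditional probability at least $1-3/\Lambda$.

*Proof.* Write $Q_t=Q(\theta_t)$. Each vector $\theta_{k,t}-\delta g_{k,t}$ has norm at least one. So normalizing it is a projection onto the unit ball, and cannot increase its distance to $\theta_k^*$. Hence
$$Q_{t+1}\le Q_t-\delta\langle g_t,\theta_t-\theta^*\rangle+\tfrac12\delta^2\|g_t\|^2.$$
When $Q_t\le1/\Lambda$, Lemma B.5 and (10) give
$$\mathbb E_tQ_{t+1}\le(1-2\delta/\Lambda)Q_t+\Lambda\delta^2d(Q_t+\sigma^2)\le(1-\delta/\Lambda)Q_t+\delta\varepsilon\Lambda^{-3}.$$

Stop the process when $Q$ first exceeds $1/\Lambda$. The stopped value after $N'$ steps has mean at most $\Lambda^{-2}+N'\delta\varepsilon\Lambda^{-3}\le2\Lambda^{-2}$. So the process is stopped with probability at most $2/\Lambda$.

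The same recursion gives $\mathbb E[Q_{N+N'};\ \text{not stopped}]\le2\varepsilon\Lambda^{-2}$. Markov's inequality concludes. ∎

**Proof of Theorems 3.1 and 3.2.** Suppose first that $\phi$ is not even, and take
$$\delta=\frac{\Lambda^{-31}}{d\,(1+\sigma^2/\varepsilon)}.$$
Assume $d\ge\Lambda^{120}$ and $\|\theta^*\|_\infty\le\Lambda^{-40}$. Propositions C.3 and C.4 give $Q(\theta_n)\le\varepsilon$ at time
$$n=N+N'\le\Lambda^8\delta^{-1}\log(1/\varepsilon),$$
with failure probability at most $1/d+3/\Lambda\le\nu$. The same holds for any smaller $\delta$. For fixed $K$, we may take $\Lambda$ to be a constant. This proves Theorem 3.1(1), with $c=\Lambda^{-40}$.

For Theorem 3.2, choose the constant in $K\le c\log d$ so small that Lemma A.1(c) applies and $C_0^K/(\nu\lambda)\le\omega^{-3}$. This is possible because $V=2$ and $\lambda\ge c^K\omega^2$. Take $\Lambda=\omega^{-3}=d^{\alpha/40}$. Then $\Lambda^{120}\le d$, $\Lambda^{-40}=d^{-\alpha}$ and $\Lambda^{39}\le d^\alpha$, as required.

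For even $\phi$, apply Theorem 3.3 with $\beta=1/(K\Lambda^2)$ and failure probability $\nu/2$. After changing the signs of the teacher's filters, $Q\le\Lambda^{-2}$ at a deterministic time $O(\delta^{-1}\log d)$. Proposition C.4, started at that time, gives Theorem 3.1(2). ∎

## D Proof of the Lower Bounds

In this section, constants may also depend on $\sigma$. We assume that $d$ is large and that $d^\alpha\ge C^K$ for a sufficiently large $C$. This covers fixed $K$. It also covers $K\le c\log d$ when $W\equiv1$ and $\Sigma(1)=1$, because then $V=1$.

Any two elements of $\mathbb H$ differ by a permutation, and children are conditionally i.i.d. So the law of a pre-activation, given the contrast of its node, is the same for all $\theta\in\mathbb H^K$. The centered feature laws are admissible by Lemma B.2 with $\eta=d^{-1/2}$.

### D.1 Contraction of couplings

**Lemma D.1.** Let $\pi_0,\pi_1$ be admissible laws with the same marginals. Let $w,w^*\in\mathbb H$ and $\|F\|\le1$. Write $\mathbb E_\pi$ for the expectation when the $\zeta_i$ are i.i.d. with law $\pi$. Then
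$$\mathbb E_{\pi_1}F(U)-\mathbb E_{\pi_0}F(U)=\int H\,d(\pi_1-\pi_0)\quad\text{for some }H=\mathcal O(|\langle w,w^*\rangle|+d^{-1/2}).$$

*Proof.* The mixture $\pi_s=(1-s)\pi_0+s\pi_1$ is admissible. By the product rule,
$$\frac d{ds}\mathbb E_{\pi_s}F(U)=\int\sum_iF^{[i]}\,d(\pi_1-\pi_0),$$
where $F^{[i]}$ is computed under $\pi_s$. Insert Lemma B.1(c). Terms that depend on at most one coordinate of $z$ integrate to zero, because the marginals agree. What remains is
$$\langle w,w^*\rangle\,\mathbb E_{\pi_s}[\partial_1\partial_2F(U)]\,z_1z_2+\mathcal O(d^{-1/2}).$$
Integrate over $s\in[0,1]$. ∎

For $\theta,\tilde\theta\in\mathbb H^K$, let $U_K$ be the pair of root pre-activations, and put $\epsilon_j=|\langle\theta_j,\tilde\theta_j\rangle|+d^{-1/2}$. Under $\mathbb E$, the two networks read the same input. Under $\mathbb E^{(k)}$, their inputs share the multipliers at levels $k$ and above, and are otherwise independent.

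**Lemma D.2.** The quantity $\mathbb E^{(k)}F(U_K)$ depends only on the filters above level $k$, and
$$|\mathbb EF(U_K)-\mathbb E^{(k)}F(U_K)|\le C^K\|F\|\prod_{j\ge k}\epsilon_j.$$

*Proof.* Under $\mathbb E^{(k)}$, the two pre-activations at a level-$k$ node are independent given its contrast. Their laws do not depend on the filters. This proves the first claim.

For $j\ge k$, let $e_j$ be the supremum of $|\mathbb E_hF(U_j)-\mathbb E_h^{(k)}F(U_j)|$ over $h\in\mathcal I_j$ and $\|F\|\le1$. At each such level, the two laws of a child pair have the same marginals, so Lemma D.1 applies. At level $k$, admissibility bounds the integral of $H$, and this gives $e_k\le C\epsilon_k$. At a level $j>k$, compose $H$ with $\phi$ as in (6), and average over the child's multiplier. This gives $e_j\le C\epsilon_je_{j-1}$. ∎

### D.2 Proof of Theorem 3.4

*Step 1: an embedding.* Work in the $L^2$ space of the multipliers, the variables $\xi$, and an independent standard Cauchy variable $y$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put
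$$\mathsf p_\theta=\pi(1+y^2)\,\varphi_\sigma(y-f_\theta(X)).$$
Every query $\psi$ has norm at most one in this space. Its expectation under the teacher $\theta$ is $\langle\psi,\mathsf p_\theta\rangle$. A Gaussian integral gives
$$\langle\mathsf p_\theta,\mathsf p_{\tilde\theta}\rangle=\pi\,\mathbb E\Big[\varphi_{\sqrt2\sigma}(f_\theta-f_{\tilde\theta})\Big(1+\frac{\sigma^2}2+\frac{(f_\theta+f_{\tilde\theta})^2}4\Big)\Big]=\mathbb EF_\sigma(U_K),$$
where $\|F_\sigma\|\le C$.

*Step 2: reference answers.* For part 2, let $\bar{\mathsf p}^k_\theta$ be the average of $\mathsf p_\theta$ over $\theta_1,\dots,\theta_k$. Put $\mathsf g_\theta=\mathsf p_\theta-\bar{\mathsf p}_\theta^k$. Expand $\langle\mathsf g_\theta,\mathsf g_{\tilde\theta}\rangle$ into four terms, and apply Lemma D.2 to each. The main terms $\mathbb E^{(k)}F_\sigma$ cancel. The average of $\epsilon_k$ over either filter is $O(d^{-1/2})$. Hence
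$$|\langle\mathsf g_\theta,\mathsf g_{\tilde\theta}\rangle|\le C^K\prod_{j\ge k}\epsilon_j.\tag{16}$$

For part 1, let $\bar{\mathsf p}_\theta$ be the average of $\mathsf p_\theta$ over $\xi$, with the multipliers held fixed. Put $\mathsf g_\theta=\mathsf p_\theta-\bar{\mathsf p}_\theta$. Then $\langle\mathsf g_\theta,\mathsf g_{\tilde\theta}\rangle=\mathbb EF_\sigma-\mathbb E^{(1)}F_\sigma$, so (16) holds with $k=1$.

In part 1, $\bar{\mathsf p}_\theta$ does not depend on $\theta$. For $W\equiv1$, this is the permutation symmetry noted above. If $\phi$ is not rectifying, then $\phi-\phi(0)$ is odd, and zero-sum filters ignore the constant $\phi(0)$. Given all the multipliers, induction shows that the inputs to each node, with this constant removed, are independent and symmetric. So the signs in $\theta$ do not affect the conditional law of the output.

*Step 3: one query.* Let $\varrho=d^{-1/2+\alpha}$. A uniform element $w$ of $\mathbb H$ is an i.i.d. sign vector conditioned on an event of probability at least $1/(d+1)$. By Hoeffding's inequality, for every unit vector $u$,
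$$\mathbb P(|\langle w,u\rangle|>\varrho)\le\chi:=2(d+1)e^{-d^{2\alpha}/2}.\tag{17}$$

Consider a block of $\ell$ layers $k,\dots,k+\ell-1$. For part 1, take $k=1$ and $\ell=K$. Fix the filters above the block, and fix a query $\psi$. Let $\mathcal E$ be the event that $\langle\psi,\mathsf g_\theta\rangle>\tau$, and let $s$ be its probability over the remaining filters. Let $\tilde\theta$ be a conditionally independent copy of $\theta$. By Cauchy–Schwarz, (16) and (17),
$$\tau^2s^2\le\mathbb E\big[\mathbf 1_{\mathcal E}(\theta)\mathbf 1_{\mathcal E}(\tilde\theta)\langle\mathsf g_\theta,\mathsf g_{\tilde\theta}\rangle\big]\le C^K(\varrho^\ell s^2+\chi s).$$
Our assumptions give $\tau^2\ge d^{\alpha\ell}\varrho^\ell\ge2C^K\varrho^\ell$. Hence
$$s\le2C^K\tau^{-2}\chi\le e^{-d^{2\alpha}/3},$$
where we used $\tau^{-2}\le d^K$ and $K=O(\log d)$. The same bound holds for $-\psi$.

*Step 4: the oracle.* Fix the internal randomness of the algorithm, and consider the following reference run. In part 1, answer every query with $\langle\psi,\bar{\mathsf p}\rangle$. In part 2, put $k_r=K-r(\ell-1)$, and answer the queries of round $r$ with $\langle\psi,\bar{\mathsf p}_{\theta^*}^{k_r}\rangle$. We may assume $k_R\ge1$.

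In part 1, the queries do not depend on $\theta^*$. In part 2, the queries of round $r$ depend only on the filters above level $k_{r-1}=k_r+\ell-1$. So Step 3 applies to every query. By a union bound over at most $\exp(d^\alpha)$ queries, all the reference answers are within $\tau$ of the truth with probability $1-o(1)$.

Let the oracle give the reference answer whenever it is valid, and the exact answer otherwise. The actual run then agrees with the reference run with probability $1-o(1)$. The output of the reference run is independent of $\theta^*$ in part 1, and of $\theta_1^*,\dots,\theta_{k_R}^*$ in part 2. Applying (17) to each $\hat\theta_k$ completes the proof. ∎
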